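# A SHORT PROOF OF GEOMETRIC ERGODICITY OF THE NORMALIZED PERCEPTRON ALGORITHM WITH GAUSSIAN INPUT VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Venema states that the normalized perceptron weight process with two-dimensional Gaussian inputs is geometrically ergodic. We give a short, self-contained proof, based on the observation that a step which lands in the unit ball can only come from a misclassified input. The proof requires no computation of the transition density, works in every dimension, and gives an explicit rate that does not depend on the initial weight.

2020 Mathematics Subject Classification: 60J05, 62M45.

Keywords and phrases: normalized perceptron algorithm, non-separable classification, Markov chains, Doeblin condition, geometric ergodicity.

## 1. Introduction

The perceptron of Rosenblatt [2] classifies an input $x\in\mathbb R^k$ by the sign of $w\cdot x$, and learns the weight vector $w$ from its mistakes. After the inputs from one of the two classes are multiplied by $-1$, an input $z$ counts as misclassified when $w\cdot z\le 0$. In that case $w$ is replaced by $w+\eta z$, where $\eta>0$ is a fixed learning rate. When no hyperplane separates the classes, the corrections never stop (Minsky and Papert [7]). For random inputs, one can still ask whether the distribution of the weights converges, and how fast.

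Burton et al. [8] proposed rescaling the weight to length one after each step. This gives the *normalized perceptron algorithm*

$$
W_n=\frac{W_{n-1}+\eta Z_n1_{\{W_{n-1}\cdot Z_n\le 0\}}}{\|W_{n-1}+\eta Z_n1_{\{W_{n-1}\cdot Z_n\le 0\}}\|},\qquad n\ge 1, \tag{1.1}
$$

started at any point $W_0$ of the unit sphere $S^{k-1}$. We take the inputs $Z_n$ to be independent and identically distributed (i.i.d.) with a density. The denominator is then almost surely nonzero, and $\{W_n,\ n\ge0\}$ is a Markov chain on $S^{k-1}$.

The main result of Venema [9, Theorem 3.4] is that this chain is geometrically ergodic when $k=2$ and the inputs are normal with arbitrary mean and identity covariance matrix. The argument in [9], the only earlier one known to us, finds the density of the direction of $w+\eta Z_1$ in polar coordinates. It bounds that density below by way of dominated convergence and compactness, and then applies a result from Doob [3] to the Lebesgue decomposition of the transition kernel.

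We replace this analysis by one use of the Cauchy–Schwarz inequality. Section 2 proves the one classical fact about Markov chains that we need, and Section 3 proves the theorem.

## 2. A Sufficient Condition for Geometric Ergodicity

Let $P(w,A)$ be the transition kernel of a Markov chain on a measurable space $X$, and let $P^n$ be its $n$-step kernel. For a measure $\nu$ and a kernel $K$, write $\nu K(A)=\int K(w,A)\,d\nu(w)$. A probability measure $\mu$ is *stationary* if $\mu P=\mu$.

**Definition 2.1.** As in [9], we call the chain *geometrically ergodic* if it has exactly one stationary distribution $\mu$, and there are $\beta\in(0,1)$ and finite constants $M_{w,A}$ such that $|P^n(w,A)-\mu(A)|\le M_{w,A}\beta^n$ for every state $w$, measurable set $A$ and $n\ge1$.

The following lemma is Doeblin's theorem (see Doob [3, Chapter V]). The splitting of $P$ in its proof is the one used by Athreya and Ney [5] and Nummelin [1]. The series for $\mu$ appears in Breyer and Roberts [6] and in Hobert and Robert [4, Corollary 1].

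**Lemma 2.2.** *Suppose that $P(w,\cdot)\ge\rho$ for all $w\in X$, where $\rho$ is a measure of total mass $\delta\in(0,1)$. Then there is a unique stationary distribution $\mu$, and $|P^n(w,A)-\mu(A)|\le(1-\delta)^n$ for all $w$, $A$ and $n$.*

**Proof.** The kernel $R(w,\cdot)=P(w,\cdot)-\rho$ is non-negative and multiplies the mass of any measure by $1-\delta$. Every probability measure $\nu$ satisfies

$$
\nu P=\rho+\nu R. \tag{2.1}
$$

The measure $\mu=\sum_{j\ge0}\rho R^j$ has mass $\sum_{j\ge0}\delta(1-\delta)^j=1$, and it is stationary because $\mu P=\rho+\mu R=\mu$. Applying (2.1) to $\nu P^{n-1}$ and to $\mu$, and subtracting, we get

$$
\nu P^n-\mu=(\nu P^{n-1}-\mu)R=\dots=\nu R^n-\mu R^n .
$$

Both $\nu R^n(A)$ and $\mu R^n(A)$ lie in $[0,(1-\delta)^n]$, so $|\nu P^n(A)-\mu(A)|\le(1-\delta)^n$. Taking for $\nu$ the point mass at $w$ gives the stated bound. Taking $\nu$ stationary and letting $n\to\infty$ gives $\nu=\mu$. □

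## 3. Geometric Ergodicity of the Normalized Weight Process

Let $\lambda$ denote Lebesgue measure on $\mathbb R^k$, let $B$ be the closed unit ball, and let $P$ now be the transition kernel of (1.1). The case $k=2$ of the following theorem contains Theorem 3.4 of [9].

**Theorem 3.1.** *Let $k\ge2$, $m\in\mathbb R^k$ and $\eta>0$, and let the inputs $Z_n$ be i.i.d. with distribution $N_k(m,I)$. Then the weight process (1.1) is geometrically ergodic. More precisely, it has a unique stationary distribution $\mu$, and there is a $\delta\in(0,1)$ such that*

$$
|P^n(w,A)-\mu(A)|\le(1-\delta)^n
$$

*for all $w\in S^{k-1}$, all Borel sets $A\subseteq S^{k-1}$ and all $n\ge1$.*

**Proof.** The normal density $p$ of $\eta Z_1$ has a positive minimum $c$ on the ball $2B$. For a Borel set $A\subseteq S^{k-1}$, consider the sector

$$
A^*=\{y:\ 0<\|y\|\le1,\ y/\|y\|\in A\}.
$$

Start the chain at $w\in S^{k-1}$ and put $Y=w+\eta Z_1$. If $Y\in A^*$, then the Cauchy–Schwarz inequality gives

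$$
\eta\,w\cdot Z_1=w\cdot Y-1\le\|Y\|-1\le0 . \tag{3.1}
$$

So the input is misclassified, and $W_1=Y/\|Y\|\in A$. Since $\|y-w\|\le2$ for all $y\in A^*$, it follows that

$$
P(w,A)\ \ge\ \Pr(Y\in A^*)=\int_{A^*}p(y-w)\,dy\ \ge\ c\,\lambda(A^*). \tag{3.2}
$$

The measure $\rho(A)=c\lambda(A^*)$ does not depend on $w$. Its mass $\delta=c\lambda(B)$ is positive, and $\delta<c\lambda(2B)\le1$ because $p$ integrates to one. Lemma 2.2 completes the proof. □

The rate is explicit, since $c=(2\pi\eta^2)^{-k/2}\exp\big(-\tfrac12(\|m\|+2/\eta)^2\big)$. In the two-dimensional setting of [9], this gives

$$
\delta=\frac1{2\eta^2}\exp\Big(-\frac12\Big(\|m\|+\frac2\eta\Big)^2\Big).
$$

**Remark 3.2.** The proof also closes two gaps in the argument printed in [9]. First, the angular density bounded there counts all inputs, including the correctly classified ones, which do not move the weight. The indicator meant to exclude those inputs is dropped without justification in the final lower bound. By (3.1), no indicator is needed inside the unit ball. Second, the lower bound in [9] is derived for a fixed $w$ but used for all $w$ at once. The bound (3.2) is independent of $w$ from the start.

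## 4. Conclusions and Future Research

Geometric ergodicity of the normalized perceptron comes from one geometric fact: for every unit vector $w$, the unit ball lies in the half-space $\{y:w\cdot y\le1\}$ of points that a correction of $w$ can reach. Normality was used only to bound $p$ below on $2B$. Theorem 3.1 therefore holds, with the same proof, for any input density that is bounded away from zero on $\{z:\|z\|\le2/\eta\}$. This includes the mixtures that arise from two normal populations with arbitrary means and nonsingular covariance matrices.

Our constant $\delta$ is very small for small learning rates, and we do not claim that it is sharp. It would be of interest to find the true rate of convergence as $\eta\to0$. The present argument also does not address the conjecture in [9, Section 4] that, in this limit, the stationary distribution concentrates at the optimal weight vector.
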